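\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Cl}{C_{\mathrm{lin}}}

\begin{document}
\title{Exact Capacity Results for Implicit Communication in Fully Actuated LQG Systems with Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller can send a message through the plant it regulates to a receiver that watches the plant. When the two have different noisy sensors, this channel has memory and noisy feedback. Chen and G\"und\"uz gave a lower bound on its capacity under a budget $V$ on the excess control cost. This paper gives exact results for linear quadratic Gaussian systems with an invertible input matrix and a positive definite state weight. In any dimension, if a matrix built from the joint Kalman filter of the two sensors is stable, the capacity has a closed form for all budgets above an explicit level. For scalar systems we determine exactly when stationary linear Gaussian policies achieve capacity. There is an explicit threshold $V_c\in[0,\infty]$. For $V\ge V_c$ they do, and the capacity is given by water-filling over a floor that obeys a Poisson integral constraint. For $0<V<V_c$ a nonlinear policy is strictly better than all of them. The threshold is zero when the controller's sensor is sufficiently more accurate than the receiver's. Under a stronger condition of the same kind, we obtain the capacity region of the scalar implicit broadcast channel with private messages, for any number of receivers and every budget.
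\end{abstract}

\begin{IEEEkeywords}
Implicit communication, linear quadratic Gaussian control, channel capacity, noisy feedback, broadcast channel
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} agent that can be seen can also be understood. A vehicle or a robot may inform its neighbors by small changes in its motion, at some expense to the task that the motion serves. Chen and G\"und\"uz \cite{CG} studied this \emph{implicit communication} in linear quadratic Gaussian (LQG) control systems. They defined the capacity $C(V)$ as the largest reliable rate from the controller to an observer of the plant, when the control cost may exceed its minimum by $V$.

If both parties see the state exactly, it is optimal to add a Gaussian signal to the LQG input \cite{CG}. In practice each agent has its own sensor, and the controller does not know what the receiver has measured. For this setting, \cite{CG} gives the rate of a state-estimate feedback with an added white signal, and no converse. Three questions remain. What is the capacity? Are linear Gaussian policies optimal, and with which feedback? What can be sent to several receivers at once?

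We address these questions for fully actuated systems, meaning that the input matrix is invertible. We assume a positive definite state weight and start the controller's Kalman filter in steady state. As in \cite{CG}, the receiver's observation matrix is invertible. The contributions are as follows.
\begin{itemize}
\item[1.] In any dimension, we give a closed-form upper bound on $C(V)$. If a certain matrix $A_J$ is stable, the bound equals the capacity for all $V$ above an explicit level (Theorem~\ref{thm:vec}). The optimal feedback is then the controller's block of the Kalman gain that would combine \emph{both} sensors. It does not depend on the cost weights.

\item[2.] For scalar systems, we find the best rate $\Cl(V)$ of stationary linear Gaussian policies of arbitrary order. For $V>0$, we prove that $C(V)=\Cl(V)$ \emph{if and only if} $V$ is at least an explicit threshold $V_c$ (Theorem~\ref{thm:scalar}). We also determine when $V_c=0$ and when $V_c=\infty$ (Proposition~\ref{prop:Vc}). For example, with unit sensor gains and pole $|A|\le1$, the capacity is obtained for every $V$ if the receiver's noise variance is at least five times the controller's.

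\item[3.] For scalar systems in which the controller's sensor is sufficiently more accurate than each receiver's, we find the private-message capacity region for any number of receivers and every $V$ (Theorem~\ref{thm:bc}). This covers every scalar plant whose controller observes the state.
\end{itemize}

One mechanism underlies these results. Under full actuation, the control constraint is a constraint on the \emph{receiver's output} alone. The signal therefore fills the output spectrum up to a water level, while the feedback shapes the floor beneath it. The converse is simple when the water covers the whole floor. Otherwise we lower the receiver's noise at the dry frequencies until it does. In the scalar case, the lowered noise spectrum is nonnegative precisely when $V\ge V_c$. When it would be negative, the controller gains by reacting nonlinearly to rare disturbances. We do not determine the value of the capacity in that regime.

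Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the model. Sections~\ref{sec:vec} and \ref{sec:scalar} present the vector and scalar results with their achievability proofs. Section~\ref{sec:proofs} contains the converses and the nonlinear scheme, and Section~\ref{sec:con} concludes.

\subsection{Notations}
We write $x_i^j=(x_i,\dots,x_j)$, $x^j=x_1^j$ and $|x|_M^2=x^\top Mx$. Mutual information, entropy and differential entropy are $\I$, $H$ and $h$, in nats. A matrix is stable if its spectral radius is below one. Let $\zeta=e^{-i\omega}$ and $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$. A real sequence $f$ is identified with $\sum_tf_t\zeta^t$ and acts as a filter by $(f\nu)_t=\sum_jf_j\nu_{t-j}$. For a weight $W(\omega)\ge0$, let $\|f\|_W^2=\av{W|f|^2}$. The space $H^2$ consists of the square-summable real sequences supported on $t\ge0$. Finally, $x^+=\max(x,0)$, $\log^+x=\log\max(x,1)$ and $1/0=\infty$.

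\section{Related Work}\label{sec:related}
The capacity of a linear Gaussian control system under a quadratic cost was studied by Kourtellaris and Charalambous \cite{KC} for an observed state. Charalambous and Louka \cite{CL} treated partial observations. Rips and Sabag \cite{RS} gave a convex upper bound for partially observed systems and proved it tight for scalar ones. In these works the controller sees the receiver's measurements, so the feedback is noiseless. The model with separate sensors and the broadcast question are from \cite{CG}. The later paper \cite{CG2} uses implicit communication to coordinate two agents that observe the state exactly.

For colored Gaussian noise with noiseless feedback, it is optimal to send a causal filtering of the noise plus an independent Gaussian signal \cite{CP,Kim}; see also \cite{FS}. Our linear policies have this form. With noisy feedback, Li and Elia \cite{LE} give an upper bound. To our knowledge, no matching converse was known for the model of \cite{CG} with separate noisy sensors.

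Several of our tools are borrowed. Lowering the noise without changing the optimal Gaussian rate is the channel enhancement of Weingarten, Steinberg and Shamai \cite{WSS}; see also \cite{LV07}. We combine it, as they do, with Bergmans' entropy power argument \cite{Berg}. The division of power among receivers follows Tse \cite{Tse}. Poisson integral constraints on linear feedback loops are due to Freudenberg and Looze \cite{FL}, and entropy forms of Bode's integral appear in \cite{MD}. Our nonlinear scheme adapts opportunistic pulse signaling for known interference \cite{LV06,BZ}. That nonlinear policies can help under nonclassical information goes back to Witsenhausen \cite{Wit}. The new points are an enhanced channel on which a linear controller minimizes the output entropy among all causal controllers, and the fact that pulses help exactly when this enhancement fails.

\section{System Model and Preliminaries}\label{sec:model}
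\subsection{Implicit Communication with Noisy Observations}
The plant, the controller's observation and the receiver's observation are
\begin{align*}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad o_t=D_cx_t+q_t,\qquad z_t=D_rx_t+v_t,
\end{align*}
where $x_t\in\mathbb{R}^d$ and $(A,D_c)$ is observable. The noises are independent zero-mean white Gaussian processes with covariances $\Psi_w,\Psi_q,\Psi_v\succ0$. We assume that $B$ and $D_r$ are invertible. After a change of coordinates for $u_t$ and $z_t$, we take $B=D_r=I$. The control cost is
\begin{align*}
J_n=\frac1n\E\Big[\sum_{t=1}^n\big(|x_t|_F^2+|u_t|_G^2\big)+|x_{n+1}|_F^2\Big],\qquad F\succ0,\ G\succeq0 .
\end{align*}
Let $\Gamma\succ0$ solve $\Gamma=F+A^\top(\Gamma-\Gamma(G+\Gamma)^{-1}\Gamma)A$, and put
\begin{align*}
M=G+\Gamma,\qquad K=M^{-1}\Gamma A,\qquad A_K=A-K .
\end{align*}
The matrix $A_K$ is stable. Let $\check x_{t|t-1}$ and $\check x_{t|t}$ be the controller's Kalman estimates, with steady-state error covariances $\Sigma_c$ and $\tilde\Sigma_c$ and gain $L_c$. We take $x_1\sim\mathcal N(0,\Sigma_c)$, independent of the noises, so that this filter is time-invariant. The minimum long-run cost is $J^{**}=\tr(\Gamma\Psi_w)+\tr(K^\top MK\tilde\Sigma_c)$.

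A code of length $n$ and rate $R$ has a uniform message $m$ with $\lceil e^{nR}\rceil$ values, measurable encoders $u_t(m,o^t)$ and a decoder $\hat m(z^{n+1})$. A sequence of codes is \emph{admissible} if $\limsup J_n\le J^{**}+V$. The capacity $C(V)$ is the supremum of the rates of admissible sequences whose average error probability vanishes.

\subsection{The Control Constraint as an Output Constraint}
Let $p_t=\check x_{t|t-1}$ and $e_t=x_t-p_t$. Let $\nu_t$ be the innovation $o_t-D_cp_t$, normalized to covariance $I$. The process $(e_t,\nu_t)$ is stationary and does not depend on the policy, and $\nu$ is i.i.d. We extend the process to all $t\in\mathbb Z$. Given $m$, the sequences $o^t$ and $\nu^t$ determine each other. Since $p_{t+1}=A\check x_{t|t}+u_t$, the controller can give $p_{t+1}$ any value. The channel is therefore
\begin{align*}
z_t=p_t+e_t+v_t,\qquad p_t=p_t(m,\nu^{t-1})\ \text{arbitrary},\qquad p_1=0 .
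\end{align*}
Let $s_t=u_t+K\check x_{t|t}=p_{t+1}-A_K\check x_{t|t}$ be the deviation from the LQG input, and define
\begin{align*}
\Omega=(I-A_K\zeta)^*M(I-A_K\zeta),\qquad
\kappa=\tr\big(M(\Psi_w+K\tilde\Sigma_cK^\top+\Psi_v+A_K\Psi_vA_K^\top)\big).
\end{align*}

\begin{lemma}\label{lem:cost}
Every policy satisfies
\begin{align}\label{eq:out}
\E|z_{t+1}-A_Kz_t|_M^2=\E|s_t|_M^2+\kappa .
\end{align}
If $\sup_t\E|p_t|^2<\infty$, then $J_n=J^{**}+\frac1n\sum_{t\le n}\E|s_t|_M^2+o(1)$. For any admissible sequence of codes with vanishing error, there are $n'=n-O(\sqrt n)$, depending only on the encoders, such that
\begin{align}\label{eq:fano}
\sum_{t<n'}\E|s_t|_M^2\le nV+o(n),\qquad nR\le\I(m;z^{n'})+o(n).
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Stationary Schemes}
A \emph{stationary scheme} with frame length $\ell$ uses an i.i.d. sequence $(\theta_j)_{j\in\mathbb Z}$, independent of the noises. It forms a square-integrable $p_t$ from $\theta$ and $\nu_{-\infty}^{t-1}$, by a rule that is invariant under shifting time by $\ell$ and $\theta$ by one. Its \emph{loss} is $\frac1\ell\sum_{t=1}^\ell\E|s_t|_M^2$, and its \emph{rate} is $\liminf_k\frac1{k\ell}\I(\theta^k;z^{k\ell})$.

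A \emph{stationary linear Gaussian policy} is a scheme with $\ell=1$ and
\begin{align}\label{eq:lin}
p_t=\sum_{j\ge1}\Lambda_j\nu_{t-j}+c_t,\qquad\sum_j\|\Lambda_j\|^2<\infty .
\end{align}
Here the signal $c$ is any stationary Gaussian process with a spectral density, written as a two-sided moving average of Gaussian $\theta_j$. This class contains every stabilizing linear time-invariant controller with such a signal added. In particular, it contains the policies of \cite{CG}. We write $\Cl(V)$ for the supremum of its rates at loss at most $V$.

\begin{lemma}\label{lem:code}
If $(R',V')$ is a convex combination of rate--loss pairs of stationary schemes, then $C(V)\ge R'$ for all $V>V'$. For the policy \eqref{eq:lin}, let $Z$ and $Z_0$ be the spectral densities of $z$ and $z-c$. Its rate is $\frac12\av{\log\det Z-\log\det Z_0}$ and its loss is $\av{\tr(\Omega Z)}-\kappa$. Moreover, $C(V)\ge\Cl(V)$.
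\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

We use four classical facts; see \cite{Hof} for (F2) and (F3), and \cite{EGK} for (F4).
\begin{itemize}
\item[(F1)] (Szeg\H{o}--Kolmogorov.) If a stationary Gaussian process $y$ has spectral density $Z$, then $\frac1n\log\det\cov(y^n)$ decreases to $\av{\log\det Z}$. This limit is the log-determinant of the one-step prediction error covariance.
\item[(F2)] (Poisson--Jensen.) For $a\in(-1,1)$, let $P_a=(1-a^2)/|1-a\zeta|^2$. Every $\psi\in H^2$ satisfies $\av{P_a\log|\psi|^2}\ge\log|\psi(a)|^2$. Every positive, continuous, even function of $\omega$ equals $|\psi|^2$ for an \emph{outer} $\psi$. For this $\psi$, both $\psi$ and $1/\psi$ are bounded and causal, $\psi(a)>0$, and equality holds for every $a$.
\item[(F3)] (Szeg\H{o}.) If $Q\ge0$ is bounded and vanishes on an arc, then the span of $\{\zeta^j:j\ge1\}$ is dense in $L^2(Q\,d\omega)$.
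\item[(F4)] (Conditional entropy power inequality.) For $Y\in\mathbb R^n$, let $\mathsf N(Y|m)=e^{2h(Y|m)/n}/(2\pi e)$. If $Y'$ is Gaussian and independent of $(Y,m)$, then $\mathsf N(Y+Y'|m)\ge\mathsf N(Y|m)+\mathsf N(Y')$.
\end{itemize}

\section{Vector Systems}\label{sec:vec}
\subsection{Capacity}
Consider the steady-state Kalman predictor that uses both sensors:
\begin{align}\label{eq:joint}
\hat x_{t+1}=A\hat x_t+u_t+L_o(o_t-D_c\hat x_t)+L_z(z_t-\hat x_t).
\end{align}
Its error covariance $\Sigma_J$ and its gains are given by
\begin{align*}
\Sigma_J=A\tilde\Sigma_JA^\top+\Psi_w,\quad
\tilde\Sigma_J^{-1}=\Sigma_J^{-1}+D_c^\top\Psi_q^{-1}D_c+\Psi_v^{-1},\quad
L_o=A\tilde\Sigma_JD_c^\top\Psi_q^{-1},\quad L_z=A\tilde\Sigma_J\Psi_v^{-1}.
\end{align*}
Define
\begin{align}\label{eq:AJ}
A_J=A-L_oD_c=A\tilde\Sigma_J(\Sigma_J^{-1}+\Psi_v^{-1}).
\end{align}
The matrix $A_J-L_z$ is always stable, but $A_J$ need not be. When it is, put
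\begin{align*}
Z_J=\Psi_v+(I-A_J\zeta)^{-1}(\Psi_w+L_o\Psi_qL_o^\top)(I-A_J\zeta)^{-*},\qquad
V_0=d\max_\omega\lambda_{\max}(\Omega Z_J)-\kappa .
\end{align*}

\begin{theorem}\label{thm:vec}
For the system of Section~\ref{sec:model} and every $V\ge0$,
\begin{align}\label{eq:vec}
C(V)\le\frac d2\log\frac{V+\kappa}{d}-\frac12\log\det\big(M(\Sigma_J+\Psi_v)\big).
\end{align}
If $A_J$ is stable and $V\ge V_0$, then equality holds. The capacity is then achieved by adding a stationary Gaussian signal to the input $-L_oo_t$.
\end{theorem}

The structure is the reverse of the separation principle for noiseless observations. There, the cost weights fix the feedback. Here the plant and the noise statistics fix the feedback, and the cost weights only shape the signal. By \eqref{eq:AJ}, $A_J$ is stable if $D_c$ has full column rank and $\Psi_q$ is small enough. It is also stable for every scalar plant with $|A|\le1$, whatever the noise levels.

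\subsection{Achievability Proof}
The input $u_t=-L_oo_t$ gives $x_{t+1}=A_Jx_t+w_t-L_oq_t$, so the stationary output has spectral density $Z_J$. It also gives $p_{t+1}=A_Jp_t+(AL_c-L_o)(o_t-D_cp_t)$, which has the form \eqref{eq:lin} with $c=0$. Under this input, \eqref{eq:joint} becomes
\begin{align*}
\hat x_{t+1}=(A_J-L_z)\hat x_t+L_zz_t .
\end{align*}
The controller's observation has disappeared, so the receiver can run the joint filter alone. Hence $z_t-\hat x_t$ is the innovation of $z$, and (F1) gives $\av{\log\det Z_J}=\log\det(\Sigma_J+\Psi_v)$.

For $V\ge V_0$, the spectrum $Z=\frac{V+\kappa}d\Omega^{-1}$ satisfies $Z\succeq Z_J$. Take $c$ with spectral density $Z-Z_J$, which adds $c_{t+1}-A_Jc_t$ to $u_t$. By Lemma~\ref{lem:code} the loss is $V$. Since $\av{\log\det\Omega}=\log\det M$, the rate is the right side of \eqref{eq:vec}. The converse is in Section~\ref{sub:conv1}.

\section{Scalar Systems}\label{sec:scalar}
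In this section $d=1$, and the controller's observation is scalar and scaled so that $D_c=1$. We also allow $\Psi_q=0$.

\subsection{Channel Translation}
Write $a_K=A_K$, and define
\begin{gather*}
a_c=\frac{A\Psi_q}{\Sigma_c+\Psi_q},\qquad g=\frac{\Sigma_c}{\sqrt{\Sigma_c+\Psi_q}},\qquad
\Theta=\frac{g}{1-a_c\zeta^{-1}},\qquad\gamma=|\Theta|^2,\qquad\bar\gamma=\max_\omega\gamma,\\
N=\Psi_v+\frac{\Psi_w\Psi_q}{(\Sigma_c+\Psi_q)|1-a_c\zeta|^2},\qquad
\kappa_0=M(1-a_Ka_c)^2\av{\gamma}.
\end{gather*}
The number $a_c\in(-1,1)$ is the pole of the controller's Kalman filter, and $\gamma$ is a positive multiple of $P_{a_c}$.

\begin{lemma}\label{lem:trans}
Let $\bar x=p+\Theta\nu$. Under every policy $z=\bar x+\eta$, where $\eta$ is stationary Gaussian with spectral density $N$ and is independent of $(m,\nu)$. Also,
\begin{align}\label{eq:xbar}
M\,\E(\bar x_{t+1}-a_K\bar x_t)^2=M\,\E s_t^2+\kappa_0 .
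\end{align}
The stationary linear Gaussian policies are exactly those with $\bar x=\Theta\psi\nu+c$, where $\psi\in H^2$ and $\psi(a_c)=1$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

A linear policy thus has a \emph{floor} $T=\gamma|\psi|^2$, due to the disturbance, and a total spectrum $S\ge T$ for $\bar x$. Its rate is $\frac12\av{\log\frac{S+N}{T+N}}$ and its loss is $\av{\Omega S}-\kappa_0$. Feedback can reshape the floor, but by (F2) it must respect
\begin{align}\label{eq:poisson}
\av{\gamma\log(T/\gamma)}\ge0 .
\end{align}
For $\Psi_q=0$ this is Bode's constraint $\av{\log T}\ge\log\Psi_w$.

\subsection{Water-Filling over a Movable Floor}\label{sub:wf}
We describe the optimal spectra for $L$ receivers at once. Receiver $k$ has white sensor noise of variance $\Psi_k>0$ and a weight $\alpha_k>0$. Let $N_k$ be $N$ with $\Psi_k$ in place of $\Psi_v$. The single-receiver problem is the case $L=1$, $\alpha_1=1$. For $\lambda,\mu>0$, define functions of $\omega$ by
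\begin{align}\label{eq:WTS}
W=\min\Big\{\frac\lambda\Omega,\ \min_k\frac{N_k}{(\alpha_k-\mu\gamma)^+}\Big\},\qquad
T=\mu\gamma W,\qquad
S=\max\Big\{T,\ \max_k\Big(\frac{\alpha_k\lambda}\Omega-N_k\Big)\Big\}.
\end{align}
The product $\mu W$ is jointly continuous, strictly increasing in $\mu$ from $0$ to $\infty$, and nondecreasing in $\lambda$. Hence the equation
\begin{align}\label{eq:mu}
\av{\gamma\log(\mu W)}=0
\end{align}
has a unique solution $\mu=\mu(\lambda)$, which is continuous and nonincreasing. We always use this $\mu$, and we set
\begin{align*}
\mathcal V(\lambda)=\av{\Omega S}-\kappa_0 .
\end{align*}
Let $\psi$ be the outer function with $|\psi|^2=\mu W$. By \eqref{eq:mu} and (F2), $\psi(a_c)=1$. So $T$ is the floor of a linear policy, and a signal with spectrum $S-T$ brings its loss to $\mathcal V(\lambda)$.

For a power level $\xi\ge T$, put
\begin{align*}
U(\xi)=\min\Big\{\frac\lambda\Omega,\ \min_k\frac{\xi+N_k}{\alpha_k}\Big\}.
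\end{align*}
Since $T+N_k-\alpha_kW=N_k-(\alpha_k-\mu\gamma)W$, the definitions give
\begin{align}\label{eq:U}
U(T)=W,\qquad S=\min\{\xi\ge T:U(\xi)=\lambda/\Omega\}.
\end{align}
In particular, $S\equiv T$ if and only if $W\equiv\lambda/\Omega$. In that case \eqref{eq:mu} and (F2) give
\begin{align}\label{eq:dry}
\lambda\mu=M(1-a_Ka_c)^2,\qquad\psi=\psi_0\triangleq\frac{1-a_Ka_c}{1-a_K\zeta},\qquad\mathcal V(\lambda)=0 .
\end{align}
This case occurs for all small $\lambda$, because the $\mu$ in \eqref{eq:dry} then satisfies $\mu\gamma\ge\max_k\alpha_k$. Also, $\mathcal V$ is continuous and tends to infinity. Every $V\ge0$ therefore equals $\mathcal V(\lambda)$ for some $\lambda$.

\subsection{Capacity with One Receiver}
Let $L=1$ and $\alpha_1=1$. Define
\begin{align*}
\lambda_c=\inf\{\lambda:\mu(\lambda)\bar\gamma\le1\},\qquad V_c=\mathcal V(\lambda_c),
\end{align*}
with $\lambda_c=V_c=\infty$ if the set is empty. By \eqref{eq:dry}, $\lambda_c>0$.

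\begin{theorem}\label{thm:scalar}
For a scalar system and any $\lambda$ with $\mathcal V(\lambda)=V$,
\begin{align}\label{eq:Clin}
\Cl(V)=\frac12\av{\log^+\frac{\lambda(1-\mu\gamma)}{\Omega N}} .
\end{align}
Moreover:
\begin{itemize}
\item[(a)] if $V\ge V_c$, then $C(V)=\Cl(V)$;
\item[(b)] if $0<V<V_c$, then $C(V)>\Cl(V)$.
\end{itemize}
\end{theorem}

Formula \eqref{eq:Clin} is proved in Section~\ref{sub:ach}, part (a) in Section~\ref{sub:conv2}, and part (b) in Section~\ref{sub:nonlin}. The next result locates the threshold. Let
\begin{align*}
\chi=|A|\Psi_q\quad\text{if }|A|\le1,\qquad\chi=4|A|\Psi_q\quad\text{if }|A|>1 .
\end{align*}

\begin{proposition}\label{prop:Vc}
(i) $V_c=0$ if and only if $|\psi_0|^2(\bar\gamma-\gamma)\le N$ for all $\omega$. This holds whenever $\Psi_v\ge5\chi$.
(ii) For $\Psi_q>0$, $V_c<\infty$ if and only if $|A_J|<1$.
\end{proposition}
\begin{IEEEproof}
See Appendix B.
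\end{IEEEproof}

\begin{remark}
All three regimes occur. Take $A=1$, $G=0$, $\Psi_w=1/2$ and $\Psi_q=1$. Then $\Sigma_c=1$, $a_c=1/2$ and $a_K=0$, and the criterion in (i) reduces to $\Psi_v\ge5/3$. For $\Psi_v<5/3$ we have $0<V_c<\infty$. If instead $|A|\ge2$ and $\Psi_q=\Psi_v$, then \eqref{eq:AJ} gives $|A_J|>1$. Stationary linear Gaussian policies are then suboptimal at every positive budget. In particular, their optimality in Theorem~\ref{thm:vec} can fail without the stability hypothesis.
\end{remark}

\subsection{Capacity Region with Several Receivers}
Now the controller holds independent uniform messages $m_1,\dots,m_L$. Receiver $k$ must decode $m_k$ from its own observations. The capacity region $\mathcal C(V)$ is the closure of the set of rate tuples achieved by admissible codes. For weights $\alpha$, choose $\lambda$ with $\mathcal V(\lambda)=V$ and put
\begin{align}\label{eq:Phi}
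\Phi_\alpha(V)=\frac12\av{\int_T^S\max_k\frac{\alpha_k}{\xi+N_k}\,d\xi}
=\frac12\av{\int_T^S\frac{d\xi}{U(\xi)}} .
\end{align}

\begin{theorem}\label{thm:bc}
Consider a scalar system with $\min_k\Psi_k\ge25\chi$, which holds in particular if $\Psi_q=0$. For every $L$ and every $V\ge0$,
\begin{align*}
\mathcal C(V)=\Big\{R\in[0,\infty)^L:\ \sum_k\alpha_kR_k\le\Phi_\alpha(V)\ \text{ for all }\alpha\in(0,\infty)^L\Big\}.
\end{align*}
Each of these bounds is attained by linear feedback and superposition of Gaussian codewords.
\end{theorem}

\subsection{Achievability Proof}\label{sub:ach}
We first prove \eqref{eq:Clin}. The policy with spectra $(T,S)$ has loss $V$. Where $S>T$, we have $S+N=\lambda/\Omega$ and $T+N=N/(1-\mu\gamma)$. Elsewhere, $\lambda(1-\mu\gamma)\le\Omega N$. So its rate is the right side of \eqref{eq:Clin}.

Let $(T',S')$ be the spectra of another linear policy. At a fixed $\omega$, consider
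\begin{align*}
\log\frac{S'+N}{T'+N}-\frac{\Omega S'}\lambda+\mu\gamma\log T' .
\end{align*}
Its maximum over $S'\ge T'$ is at $S'=\max\{T',\lambda/\Omega-N\}$. The derivative of this maximum in $T'$ is $\mu\gamma/T'-\max\{1/(T'+N),\Omega/\lambda\}$. It changes sign once, from positive to negative, and by \eqref{eq:U} it does so at $T'=T$. Thus $(T,S)$ maximizes the expression. Now average over $\omega$. Constraint \eqref{eq:poisson} holds for $T'$, and it holds with equality for $T$. Hence no linear policy of loss at most $V$ has a larger rate.

For Theorem~\ref{thm:bc}, assign each level $\xi\in[T,S]$ to a receiver that maximizes $\alpha_k/(\xi+N_k)$, breaking ties by a fixed order. The ratio $(\xi+N_j)/(\xi+N_k)$ increases in $\xi$ when $N_k>N_j$. So each receiver gets an interval, and noisier receivers get higher intervals. The order of the $N_k$ is the same at every frequency.

Use the feedback $\psi$, and let $c$ be a sum of independent Gaussian codewords whose spectra are the lengths of these intervals. Each receiver successively decodes and subtracts the layers above its own, and then decodes its own layer, using the decoder of Lemma~\ref{lem:code}. It can decode the higher layers because they are meant for noisier receivers. The weighted sum of the rates is \eqref{eq:Phi}. By time sharing, $\mathcal C(V)$ contains the closed convex hull of these tuples and every nonnegative tuple that it dominates. By the separating hyperplane theorem, this set contains the stated region. The converse is in Section~\ref{sub:conv2}.

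\section{Proofs}\label{sec:proofs}
\subsection{Converse Proof of Theorem~\ref{thm:vec}}\label{sub:conv1}
The map from $z^{n'}$ to $z_1$ and the differences $z_{t+1}-A_Kz_t$ has unit Jacobian. By \eqref{eq:out}, \eqref{eq:fano} and the Gaussian maximum entropy bound,
\begin{align*}
h(z^{n'})\le h(z_1)+\sum_{t<n'}h(z_{t+1}-A_Kz_t)\le\frac n2\log\det\Big(2\pi e\,\frac{V+\kappa}dM^{-1}\Big)+o(n).
\end{align*}
The inputs $u^t$ are functions of $(m,o^t)$. So, given $(m,o^t,z^t)$, the output $z_{t+1}$ is Gaussian. Its covariance does not depend on the policy and converges to $\Sigma_J+\Psi_v$. Therefore
\begin{align*}
h(z^{n'}|m)\ge h(z_1)+\sum_{t<n'}h(z_{t+1}|m,o^t,z^t)=\frac n2\log\det\big(2\pi e(\Sigma_J+\Psi_v)\big)+o(n).
\end{align*}
Subtracting and using \eqref{eq:fano} gives \eqref{eq:vec}.\hfill\IEEEQED

\subsection{Converse Proofs of Theorems~\ref{thm:scalar}(a) and \ref{thm:bc}}\label{sub:conv2}
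Both converses follow from one lemma, which applies to arbitrary nonlinear encoders.

\begin{lemma}\label{lem:conv}
Fix weights $\alpha$ and a $\lambda$ with $\mathcal V(\lambda)=V$. Suppose that
\begin{align}\label{eq:cond}
\mu W(\bar\gamma-\gamma)\le N_k\qquad\text{for all $k$ and $\omega$}.
\end{align}
Then every achievable tuple satisfies $\sum_k\alpha_kR_k\le\Phi_\alpha(V)$.
\end{lemma}

For Theorem~\ref{thm:scalar}(a), the intermediate value theorem gives $\lambda\ge\lambda_c$ with $\mathcal V(\lambda)=V$. Then $\mu\bar\gamma\le1$, so $\mu W(\bar\gamma-\gamma)\le W(1-\mu\gamma)\le N$. The lemma applies, and $\Phi_1(V)=\frac12\av{\log\frac{S+N}{T+N}}=\Cl(V)$. For Theorem~\ref{thm:bc}, the hypothesis is supplied by the following lemma, proved in Appendix B.

\begin{lemma}\label{lem:cond}
If $\min_k\Psi_k\ge25\chi$, then \eqref{eq:cond} holds for all $\alpha$ and $\lambda$.
\end{lemma}

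\begin{IEEEproof}[Proof of Lemma~\ref{lem:conv}]
\emph{Step 1: raising the small weights.} Put $\beta=\mu\bar\gamma$ and $\hat N=\mu W(\bar\gamma-\gamma)$. The line $\xi\mapsto(\xi+\hat N)/\beta$ passes through $(T,W)$. We claim that it lies above $U$ on $[T,\infty)$. This is clear if $W=\lambda/\Omega$. Otherwise $W=(T+N_j)/\alpha_j$ for some $j$, and $N_j\ge\hat N$ forces $\alpha_j\ge\beta$. The line $(\xi+N_j)/\alpha_j$ then passes through the same point with no larger slope, which proves the claim.

By \eqref{eq:cond}, it follows that $(\xi+N_k)/\beta\ge U(\xi)$ for all $k$ and $\xi\ge T$. Replacing each $\alpha_k$ by $\max(\alpha_k,\beta)$ therefore leaves $U$ unchanged on $[T,\infty)$ and does not decrease $\sum_k\alpha_kR_k$. We keep $W,T,S$, make this replacement, and relabel so that $\alpha_1\ge\dots\ge\alpha_L\ge\beta$.

\emph{Step 2: the enhanced channel.} At each $\omega$, the function $U$ is concave and piecewise linear, and its slopes on $[T,S]$ are among the $1/\alpha_k$. Let $S_0=S$. For $k\ge1$, let $S_k$ be the first point of $[T,S]$ at which the right slope of $U$ is at most $1/\alpha_k$. Then $S_0\ge S_1\ge\dots\ge S_L=T$, and $U$ has slope $1/\alpha_k$ on $[S_k,S_{k-1}]$, which may be a single point. Put
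\begin{align*}
U_k=U(S_k),\qquad\tilde N_k=\alpha_kU_k-S_k=\alpha_kU_{k-1}-S_{k-1}.
\end{align*}
The definition of $U$ gives $\tilde N_k\le N_k$. Using \eqref{eq:U},
\begin{align}\label{eq:enh}
S+\tilde N_1=\frac{\alpha_1\lambda}\Omega,\qquad
\tilde N_k-\tilde N_{k+1}=(\alpha_k-\alpha_{k+1})U_k\ge0,\qquad
\tilde N_L=(\alpha_L-\mu\gamma)W\ge0 .
\end{align}
We can thus define $y_L=\bar x+\tilde\eta$, where $\tilde\eta$ is an independent stationary Gaussian noise with spectrum $\tilde N_L$. We obtain $y_k$ from $y_{k+1}$ by adding another independent such noise, with spectrum $\tilde N_k-\tilde N_{k+1}$.

By Lemma~\ref{lem:trans} and $\tilde N_k\le N_k$, receiver $k$'s output can be simulated by adding independent noise to $y_k$. Take all entropies over the times $1,\dots,n'$. Then \eqref{eq:fano} and the independence of the messages give
\begin{align}\label{eq:Rk}
2R_k\le\log\frac{\mathsf N(y_k|m^{k-1})}{\mathsf N(y_k|m^k)}+o(1).
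\end{align}
Write $\sigma_k=\exp\av{\log U_k}$, so that $\sigma_0=\lambda/M$.

\emph{Step 3: the top layer.} By \eqref{eq:fano}, \eqref{eq:xbar} and \eqref{eq:enh},
\begin{align*}
\frac1n\sum_{t<n'}M\,\E(y_{1,t+1}-a_Ky_{1,t})^2\le\langle\Omega(S+\tilde N_1)\rangle+o(1)=\alpha_1\lambda+o(1).
\end{align*}
The maximum entropy bound, used as in Section~\ref{sub:conv1}, gives
\begin{align}\label{eq:top}
\mathsf N(y_1)\le\alpha_1\sigma_0+o(1).
\end{align}

\emph{Step 4: the bottom layer.} We show that no causal controller gives $y_L$ less conditional entropy than the linear feedback $\psi$. Let $y^\circ=\Theta\psi\nu+\tilde\eta$. Its spectrum is $T+\tilde N_L=\alpha_LW=\alpha_L|\psi|^2/\mu$. Hence
\begin{align*}
\iota\triangleq\psi^{-1}y^\circ=\Theta\nu+\psi^{-1}\tilde\eta
\end{align*}
is white with variance $\alpha_L/\mu$. Since $(\Theta\nu)_t$ involves only $\nu_t,\nu_{t+1},\dots$, the variable $\iota_t$ is also uncorrelated with $\nu_{-\infty}^{t-1}$. By joint Gaussianity, it is independent of
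\begin{align*}
\mathcal F_{t-1}=(m^L,\nu_{-\infty}^{t-1},\iota_{-\infty}^{t-1}).
\end{align*}
Now $y_L=\psi\iota+p-\Theta(\psi-1)\nu$, and the filter $\Theta(\psi-1)$ is strictly causal by Lemma~\ref{lem:trans}. So $y_{L,t}-\psi(0)\iota_t$ and all earlier values of $y_L$ are functions of $\mathcal F_{t-1}$. Conditioning on $\mathcal F_{t-1}$ bounds each term in the chain rule for $h(y_L|m^L)$ from below by $h(\psi(0)\iota_t)$. By (F2), $\psi(0)^2=\exp\av{\log(\mu W)}=\mu\sigma_L$. Therefore
\begin{align}\label{eq:bottom}
\mathsf N(y_L|m^L)\ge\alpha_L\sigma_L .
\end{align}

\emph{Step 5: the layers in between.} For $k<L$, (F4), (F1) and \eqref{eq:enh} give
\begin{align*}
\mathsf N(y_k|m^k)\ge\mathsf N(y_{k+1}|m^k)+(\alpha_k-\alpha_{k+1})\sigma_k .
\end{align*}
Divide by $\alpha_k\sigma_k$ and use the concavity of the logarithm, with weights $\alpha_{k+1}/\alpha_k$ and $1-\alpha_{k+1}/\alpha_k$. This yields
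\begin{align}\label{eq:mid}
\alpha_k\log\frac{\mathsf N(y_k|m^k)}{\alpha_k\sigma_k}\ge\alpha_{k+1}\log\frac{\mathsf N(y_{k+1}|m^k)}{\alpha_{k+1}\sigma_k}.
\end{align}
From \eqref{eq:Rk},
\begin{align*}
2\sum_k\alpha_kR_k\le\sum_k\alpha_k\log\frac{\sigma_{k-1}}{\sigma_k}
+\sum_k\alpha_k\Big[\log\frac{\mathsf N(y_k|m^{k-1})}{\alpha_k\sigma_{k-1}}-\log\frac{\mathsf N(y_k|m^k)}{\alpha_k\sigma_k}\Big]+o(1).
\end{align*}
By \eqref{eq:top}--\eqref{eq:mid}, the second sum on the right is at most $o(1)$. The first equals $2\Phi_\alpha(V)$, because $\alpha_k\log(U_{k-1}/U_k)=\int_{S_k}^{S_{k-1}}d\xi/U(\xi)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:scalar}(b)}\label{sub:nonlin}
Let $0<V<V_c$, and choose $\lambda<\lambda_c$ with $\mathcal V(\lambda)=V$. Then $\mu\bar\gamma>1$. We start from the optimal linear policy. Its output $z^\circ=\Theta\psi\nu+c+\eta$ has spectrum $Z=S+N=\max\{T+N,\lambda/\Omega\}$. Put
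\begin{align*}
Q=\Omega/\lambda-1/Z\ge0 .
\end{align*}
Since $V>0$, \eqref{eq:dry} shows that the open set $\{S>T\}$, the signal band, is nonempty. The function $Q$ vanishes on it.

The controller will watch for a rare pattern in its innovations. In frames selected by the message, it answers that pattern with a large pulse, which the receiver detects and removes.

\emph{Step 1: the pattern and the pulse.} Let $\vartheta$ be a finitely supported sequence on $t\le0$ with $\sum_t\vartheta_t^2=1$. Let $\varphi$ be a finitely supported sequence on $t\ge1$. Put
\begin{align*}
\rho=\Theta\psi\vartheta,\qquad\mathcal E=\|\rho+\varphi\|_\Omega^2-\|\rho\|_\Omega^2 .
\end{align*}
From $1/Z=\Omega/\lambda-Q$ we get
\begin{align}\label{eq:gain}
\|\rho+\varphi\|_{1/Z}^2-1-\frac{\mathcal E}\lambda=\|\vartheta\|_{\Omega T/\lambda}^2-1-\|\rho+\varphi\|_Q^2 .
\end{align}
The function $\gamma$ peaks at $\omega=0$ or $\omega=\pi$. There $\mu\gamma>1$, so $W=\lambda/\Omega$ and $\Omega T/\lambda=\mu\bar\gamma>1$. Take $\vartheta$ to be a long constant or alternating sequence, accordingly. Fej\'er's theorem then gives $\|\vartheta\|_{\Omega T/\lambda}^2>1$.

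By (F3), $\varphi$ can make $\|\rho+\varphi\|_Q$ arbitrarily small. It can be taken real because $Q$ is even. So \eqref{eq:gain} can be made positive. We can also arrange that $\|\rho+\varphi\|_{1/Z}>1$. To do so, add to $\varphi$ a long truncated sinusoid with frequency in the signal band. The ratio of its $Q$-norm to its $1/Z$-norm tends to zero with its length.

The supremum of $\sum_tf_t(\rho_t+\varphi_t)$ over finitely supported $f$ with $\|f\|_Z=1$ is $\|\rho+\varphi\|_{1/Z}$. We can therefore fix such an $f$ and numbers $D_1,D_2$ with
\begin{align}\label{eq:D}
1<D_1<D_2<D\triangleq\sum_tf_t(\rho_t+\varphi_t),\qquad D_1^2-1>\mathcal E/\lambda .
\end{align}

\emph{Step 2: the scheme.} Divide time into frames of length $\ell$. Measure time in each frame from its center, and take $\ell$ so large that the supports of $\vartheta,\varphi,f$ lie strictly inside the frame. Let $r$ be large. In each frame, the codeword supplies an additional independent bit $a$, with
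\begin{align*}
\Pr(a=1)=\epsilon_r=e^{-(D_1^2-1)r^2/2}.
\end{align*}
The controller computes $X=\sum_t\vartheta_t\nu_t\sim\mathcal N(0,1)$, sets $b=a\,\mathbf 1\{X>r\}$, and adds $br\varphi$ to $p$. This is causal, by the choice of supports. In each frame, the output is $z=z^\circ+br\varphi$. The pairs $(a,b)$ are i.i.d. across frames, and
\begin{align*}
\pi_r\triangleq\Pr(b=1)=e^{-D_1^2r^2/2+o(r^2)}\qquad(r\to\infty).
\end{align*}

\emph{Step 3: the loss.} We have $\E[z^\circ|X]=X\rho$ and $\E[X|X>r]=r+o(1)$. Pulses in different frames do not interact in \eqref{eq:out}. Expanding the square there shows that the new loss is
\begin{align}\label{eq:V1}
V_1=V+\frac{\pi_rr^2}\ell\big(\mathcal E+o(1)\big).
\end{align}

\emph{Step 4: the rate.} Let $\hat b=\mathbf 1\{\sum_tf_tz_t>D_2r\}$. Since $\sum_tf_tz_t^\circ\sim\mathcal N(0,1)$,
\begin{align*}
\Pr(b=0,\hat b=1)\le e^{-D_2^2r^2/2}=o(\pi_r).
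\end{align*}
Given $b=1$, the test statistic is $Dr+(X-r)\sum_tf_t\rho_t$ plus an independent centered Gaussian of variance at most one. Thus $\Pr(\hat b=0|b=1)\to0$, and $\Pr(\hat b\ne b)=o(\pi_r)$. Let $H_2$ be the binary entropy function. Then
\begin{align*}
H(b|\hat b)\le H_2(o(\pi_r))=o(\pi_rr^2),\qquad
\I(a;b)=H_2(\pi_r)-\epsilon_rH_2(\pi_r/\epsilon_r)\ge\pi_r\Big(\log\frac1{\epsilon_r}-1\Big).
\end{align*}
Over $k$ frames, let $\theta$ collect the Gaussian codeword symbols and let $\mathbf a,\mathbf b$ collect the bits. The symbols $\theta$ are independent of $\mathbf a$, and $z^\circ$ is a function of $(z,\mathbf b)$. Therefore
\begin{align*}
\I(\theta,\mathbf a;z)\ge\I(\theta,\mathbf a;z,\mathbf b)-H(\mathbf b|z)\ge\I(\theta;z^\circ)+k\,\I(a;b)-kH(b|\hat b).
\end{align*}
The rate $R'$ of the scheme thus satisfies
\begin{align*}
R'\ge\Cl(V)+\frac{\pi_rr^2}{2\ell}\big(D_1^2-1+o(1)\big).
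\end{align*}
By \eqref{eq:D} and \eqref{eq:V1}, we can fix $r$ so that $\Delta\triangleq R'-\Cl(V)-(V_1-V)/(2\lambda)>0$.

\emph{Step 5: returning to the budget.} In the linear policy, multiply the signal spectrum $S-T$ by $1+\tau$. The loss changes by $\tau\av{\Omega(S-T)}$, and this coefficient is positive. Since $Z=\lambda/\Omega$ on the signal band, the rate changes by $\frac\tau{2\lambda}\av{\Omega(S-T)}+O(\tau^2)$. Use the nonlinear scheme for a fraction $\varepsilon$ of the time and this policy for the rest. Choose $\tau=O(\varepsilon)$ so that the total loss is $V-\varepsilon^2$. Lemma~\ref{lem:code} gives
\begin{align*}
C(V)\ge\Cl(V)+\varepsilon\Delta-O(\varepsilon^2),
\end{align*}
which exceeds $\Cl(V)$ for small $\varepsilon$.\hfill\IEEEQED

\section{Conclusion and Future Work}\label{sec:con}
We obtained exact capacities for implicit communication in fully actuated LQG systems in which the controller and the receiver have different noisy sensors. For vector systems the result needs a large budget and a stability condition. For scalar systems we found the exact range of budgets in which stationary linear Gaussian policies are optimal. We also found the scalar broadcast capacity region when the controller's sensor is sufficiently accurate.

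Three cases remain open. For scalar systems with $0<V<V_c$, we have shown that the capacity exceeds $\Cl(V)$, but we have not found its value, and the gain of our scheme may be very small. For vector systems, the capacity is not determined below $V_0$ or when $A_J$ is unstable. For under-actuated systems, the controller cannot assign its state prediction freely, and the present achievability arguments do not apply.

\section*{Appendix A}
\subsection*{A.1 Proof of Lemma~\ref{lem:cost}}
We have
\begin{align*}
z_{t+1}-A_Kz_t=s_t+K(x_t-\check x_{t|t})+w_t+v_{t+1}-A_Kv_t .
\end{align*}
The five terms are independent, because $s_t$ is a function of $(m,\nu^t)$. The last four have zero mean, which gives \eqref{eq:out}. Completing the square with $\Gamma$ gives, for every $k$,
\begin{align}\label{eq:square}
\sum_{t\le k}\E\big(|x_t|_F^2+|u_t|_G^2\big)=kJ^{**}+\sum_{t\le k}\E|s_t|_M^2+\E|x_1|_\Gamma^2-\E|x_{k+1}|_\Gamma^2 .
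\end{align}
This proves the second claim.

For admissible codes, $F\succ0$ implies $\sum_{t\le n+1}\E|x_t|^2=O(n)$. Hence some $n'\in[n-\sqrt n,n]$ has $\E|x_{n'}|^2=O(\sqrt n)$. Taking $k=n'-1$ in \eqref{eq:square} gives the first part of \eqref{eq:fano}. The remaining outputs satisfy
\begin{align*}
\I(m;z_{n'+1}^{n+1}|z^{n'})\le h(z_{n'+1}^{n+1})-h(v_{n'+1}^{n+1})=O(\sqrt n\log n).
\end{align*}
Fano's inequality gives the second part.\hfill\IEEEQED

\subsection*{A.2 Proof of Lemma~\ref{lem:code}}
Draw an independent copy of $(\theta_j)$ for each message. The innovations $\nu_t$, $t\le0$, are independent of $(e_t,\nu_t)_{t\ge1}$, so the controller can simulate them. It can then run the stationary scheme exactly, except that $p_1=0$.

Fix $k$, and group the frames into blocks of $k$. The decoder discards the first block. For each codeword, it sums over the other blocks the information density of the pair $(\theta^k,z^{k\ell})$. For the transmitted codeword, the blocks are a stationary function of an i.i.d. process. By the ergodic theorem, the average density converges to $\I(\theta^k;z^{k\ell})$, which is finite. For any other codeword, the exponential of the sum has mean at most one, because its blocks are i.i.d. and independent of $z$. By Markov's inequality and the union bound, threshold decoding has vanishing mean error at all rates below $\frac1{k\ell}\I(\theta^k;z^{k\ell})$.

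Convex combinations are obtained by running schemes in turn. Second moments are bounded, so each switch costs $O(1)$. By Lemma~\ref{lem:cost}, the mean of $J_n$ over the random code tends to $J^{**}+V'$. By Markov's inequality, $J_n\le J^{**}+V$ with probability bounded away from zero. So some realization of the codebook and of the simulated past is admissible and has vanishing error.

For \eqref{eq:lin}, the loss formula follows from \eqref{eq:out}. The part of $c^k$ that is not determined by $\theta^k$ has total variance $o(k)$. Since $Z_0\succeq\Psi_v\succ0$, it changes $h(z^k|\theta^k)$ by $o(k)$. The rate formula then follows from (F1). Finally, scaling a nonzero signal by $1-\varepsilon$ strictly lowers the loss and changes the rate continuously. Hence $C(V)\ge\Cl(V)$.\hfill\IEEEQED

\section*{Appendix B}
\subsection*{B.1 Proof of Lemma~\ref{lem:trans}}
The prediction error obeys $e_{t+1}=a_ce_t+w_t-AL_cq_t$ and has variance $\Sigma_c$. Hence $\E[e_t\nu_{t+j}]$ equals $ga_c^j$ for $j\ge0$, and it vanishes for $j<0$. So $e-\Theta\nu$ is independent of $\nu$, with spectral density $(\Sigma_c(1-a_c^2)-g^2)/|1-a_c\zeta|^2$. By the Riccati equation
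\begin{align}\label{eq:ric}
\Sigma_c=\frac{A^2\Sigma_c\Psi_q}{\Sigma_c+\Psi_q}+\Psi_w,
\end{align}
the numerator is $\Psi_w\Psi_q/(\Sigma_c+\Psi_q)$. Take $\eta=e-\Theta\nu+v$.

Next, $\check x_{t|t}=p_t+g\nu_t$ and $(\Theta\nu)_t=g\nu_t+a_c(\Theta\nu)_{t+1}$. Therefore
\begin{align*}
\bar x_{t+1}-a_K\bar x_t=s_t+(1-a_Ka_c)(\Theta\nu)_{t+1}.
\end{align*}
The two terms are independent, which gives \eqref{eq:xbar}. Finally, $\Theta+\Lambda=\Theta\psi$ with $\psi=1+(\zeta-a_c)\Lambda/(g\zeta)$. This is a bijection from $\Lambda\in\zeta H^2$ onto $\{\psi\in H^2:\psi(a_c)=1\}$.\hfill\IEEEQED

\subsection*{B.2 Two Estimates}
We show that
\begin{align}\label{eq:est}
\max\{1,|\psi_0|^2\}\,(\bar\gamma-\gamma)\le5\chi,\qquad
\av{P_{a_c}\log\max\{1,|\psi_0|^{-2}\}}\le\log5 .
\end{align}
Replacing $\zeta$ by $-\zeta$ if necessary, assume $A\ge0$. Then $a_c$ and $a_K=AG/M$ lie in $[0,1)$. Put $y=|1-\zeta|^2\in[0,4]$ and $y_0=(1-a_c)^2$, so that $|1-a_c\zeta|^2=y_0+a_cy$. Then
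\begin{align*}
\bar\gamma-\gamma=\frac{\delta y}{y_0+a_cy},\qquad
\delta=a_c\bar\gamma=A\Psi_q\Big(\frac{\Sigma_c}{\Sigma_c+(1-A)\Psi_q}\Big)^2 .
\end{align*}
For $A>1$, \eqref{eq:ric} gives $\Sigma_c\ge(A^2-1)\Psi_q\ge2(A-1)\Psi_q$. Hence $\delta\le\chi$ for every $A$.

We have $|1-a_K\zeta|^2=(1-a_K)^2+a_Ky$ and $1-a_Ka_c=(1-a_K)+a_K(1-a_c)$. The Cauchy--Schwarz inequality gives $|\psi_0|^2\le(y+y_0)/y$. The bound $1-a_Ka_c\ge\max\{1-a_K,1-a_c\}$ gives $|\psi_0|^{-2}\le(y+y_0)/y_0$. Finally, $(y+y_0)/(y_0+a_cy)$ increases in $y$, so it is at most $5/(1+a_c)^2$. The first estimate follows. We also obtain
\begin{align*}
\max\{1,|\psi_0|^{-2}\}\le\frac{5\,|1-a_c\zeta|^2}{(1-a_c^2)^2},
\end{align*}
and (F2), applied to the outer function $1-a_c\zeta$, gives the second.

\subsection*{B.3 Proof of Proposition~\ref{prop:Vc}}
(i) Suppose that $|\psi_0|^2(\bar\gamma-\gamma)\le N$. Let $\lambda\le\lambda_1\triangleq\bar\gamma M(1-a_Ka_c)^2$, and take the $\mu$ of \eqref{eq:dry}. Then $\mu\ge1/\bar\gamma$, so
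\begin{align*}
(\lambda/\Omega)(1-\mu\gamma)=|\psi_0|^2(1/\mu-\gamma)\le N .
\end{align*}
Thus $W\equiv\lambda/\Omega$, and this $\mu$ solves \eqref{eq:mu}. It follows that $\lambda_c=\lambda_1$ and $V_c=0$.

Conversely, let $V_c=0$ and take $\lambda=\lambda_c$, so that $\mu\bar\gamma=1$. The number $\av{\Omega T}-\kappa_0$ is the loss of a policy and is nonnegative. Hence $S\equiv T$, and \eqref{eq:dry} holds. Then $|\psi_0|^2(\bar\gamma-\gamma)=W(1-\mu\gamma)\le N$. The sufficient condition follows from \eqref{eq:est} and $N\ge\Psi_v$.

(ii) If $|A_J|<1$, then Theorem~\ref{thm:vec} gives $C(V)=\Cl(V)$ for large $V$. Theorem~\ref{thm:scalar}(b) then forces $V_c<\infty$.

Conversely, let $\lambda_c<\infty$. At $\lambda_c$ we have $(\bar\gamma-\gamma)/N\le1/(\mu W)$, with strict inequality near the peak of $\gamma$. So $\av{\gamma\log((\bar\gamma-\gamma)/N)}<0$ by \eqref{eq:mu}. Hence some $\mu_\infty<1/\bar\gamma$ satisfies $\av{\gamma\log((1/\mu_\infty-\gamma)/N)}=0$. For large $\lambda$, it follows that $\mu=\mu_\infty$ and $W=N/(1-\mu\gamma)$. In the proof of Lemma~\ref{lem:conv}, this means $\tilde N_1=N$.

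Run the stationary policy $\psi$ with no signal. By Step 4 of that proof, the innovation of $z$ is independent of the joint past of $z$ and $\nu$. The joint predictor $\hat x_t$ therefore lies in the closed linear span of $z$. By \eqref{eq:joint}, so does $u_t+L_oo_t$. The spectrum of $z$ is bounded and bounded away from zero, so $u_t+L_oo_t=\sum_jf_jz_j$ for a square-summable $f$. The left side is independent of $v$, while the right side has covariance $f_j\Psi_v$ with $v_j$. Hence $f=0$, and $x_{t+1}=A_Jx_t+w_t-L_oq_t$. The noise term is independent of $x_t$ and has positive variance. Stationarity then requires $|A_J|<1$.\hfill\IEEEQED

\subsection*{B.4 Proof of Lemma~\ref{lem:cond}}
Let $*$ denote the least noisy receiver. Suppose that \eqref{eq:cond} fails at $\omega_0$, and write $\gamma_0=\gamma(\omega_0)$. By \eqref{eq:WTS},
\begin{align*}
\frac1{\mu W}=\max\Big\{\tau|\psi_0|^{-2},\ \max_k\frac{\alpha_k/\mu-\gamma}{N_k}\Big\},\qquad
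\tau=\frac{M(1-a_Ka_c)^2}{\lambda\mu}.
\end{align*}
At $\omega_0$, every entry of this maximum is less than $(\bar\gamma-\gamma_0)/N_*(\omega_0)$. For the first entry, \eqref{eq:est} gives $\tau<5\chi/\Psi_*$. For the others, use $N_k/N_*\le\Psi_k/\Psi_*$. At every $\omega$ we get
\begin{align*}
\frac{\alpha_k}\mu-\gamma<(\bar\gamma-\gamma_0)\frac{\Psi_k}{\Psi_*}+\gamma_0-\min\gamma
\le(\bar\gamma-\min\gamma)\frac{\Psi_k}{\Psi_*}\le\frac{5\chi}{\Psi_*}N_k .
\end{align*}
Thus $1/(\mu W)<(5\chi/\Psi_*)\max\{1,|\psi_0|^{-2}\}$ everywhere. Take logarithms and average against $P_{a_c}$. By \eqref{eq:mu} and \eqref{eq:est}, this gives $0<\log(25\chi/\Psi_*)$, which contradicts the hypothesis.\hfill\IEEEQED

\end{document}
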